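# On a Short Proof of the Rademacher Bounds for Two Dimensional Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short, self-contained proof of the main theorem of Wu et al. on two dimensional metric learning (2DML). The theorem bounds the Rademacher complexity of bilinear metrics in two ways, through the Frobenius norm and through the spectral norm of the data. We first compare the even moments of a random matrix with those of a scalar random walk, using the Cauchy–Schwarz inequality. The second moment then gives the first bound, and summing over all even moments gives the second, both with the original constants. No matrix concentration inequality is needed. Finally, the same computation replaces the dimension in the logarithm by a ratio of the two norms.

**Index Terms**—Metric learning, matrix data, Rademacher complexity, moment method.

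## 1 Introduction

Metric learning fits a distance to data, and in applications such as image and EEG analysis each instance is an $m\times n$ matrix. Two dimensional metric learning (2DML) keeps this shape and learns one metric matrix for the rows and another for the columns. Wu et al. [1] analyzed how such metrics generalize. Their main theoretical result [1, Theorem 2] consists of two bounds on the Rademacher complexity. The first is a second moment estimate. The difficulty lies in the second, which involves the spectral norm of the data and the factor $\sqrt{2\log(m^2+n^2)}$.

The second bound calls for an estimate of the spectral norm of a sum of matrices with random signs. There are three standard ways to obtain one, and each has a cost:

1. The matrix Laplace transform method gives the required constant. It needs a Hermitian dilation, matrix exponentials, and one of the Golden–Thompson inequality [2], [3], Lieb's concavity theorem [4], or a mean value trace inequality [5].
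2. Trace moments can be estimated recursively [6], [7], [8]. This needs summation or integration by parts, and a trace inequality that reorders noncommuting factors. The elementary version in [6] also has $1+2\lceil\log d\rceil$ in dimension $d$, where the theorem requires $2\log d$.
3. Trace moments can be expanded directly, as in the work of Tomczak-Jaegermann on Schatten classes [9]. This uses Hölder's inequality for products of many matrices and the scalar Khintchine inequality. To reach a given constant for the spectral norm, one must then estimate the Khintchine constants and optimize over an integer exponent.

We take the expansion from the third approach and show that its other ingredients can be dropped. Each term of the expansion is the square of one inner product, which Cauchy–Schwarz bounds. The resulting moment comparison yields both parts of the theorem, and summing it over all exponents avoids estimating any high moment.

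## 2 Two Dimensional Metric Learning

Table 1 lists the main symbols. All matrices are real and all logarithms are natural.

**TABLE 1. Summary of Notations**

| Notation | Description |
|---|---|
| $N$, $K$ | The sample size $N\ge2$, and $K=\lfloor N/2\rfloor$ |
| $U$, $V$ | The metric matrices, of sizes $m\times m$ and $n\times n$ |
| $\alpha$, $\beta$ | Bounds on the Frobenius norms of $U$ and $V$ |
| $\eta$, $\mu$ | Bounds on the Frobenius and spectral norms of differences of instances |
| $\sigma_1,\dots,\sigma_K$ | Independent uniform signs in $\{-1,+1\}$ |
| $\otimes$, $\mathrm{vec}$ | The Kronecker product, and the stacking of columns into a vector |

### 2.1 Problem Setup

We work in the setting of [1]. Write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and let $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_2$ be the Frobenius and spectral norms. The hypothesis class $\mathcal H$ consists of the functions

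$$h_{U,V}(X,X')=\big\langle (X-X')V(X-X')^\top,\;U\big\rangle, \tag{1}$$

where $U$ and $V$ are positive semidefinite, $\|U\|_{\mathsf F}\le\alpha$ and $\|V\|_{\mathsf F}\le\beta$. Any two instances $X,X'\in\mathbb R^{m\times n}$ are assumed to satisfy

$$\|X-X'\|_{\mathsf F}\le\eta,\qquad \|X-X'\|_2\le\mu. \tag{2}$$

Labels do not enter (1), so we write a sample as $S=(X_1,\dots,X_N)$.

### 2.2 Theory

In this section, we state the theorem and the comparison behind it, and then relate the argument to earlier work. The complete proofs are in the supplementary material after Section 3.

**Definition 1 (Rademacher complexity [1]).** *The empirical Rademacher complexity of $\mathcal H$ on $S$ is*

$$\hat{\mathfrak R}_S(\mathcal H)=\mathbb E_\sigma\Big[\sup_{h\in\mathcal H}\frac1K\sum_{i=1}^K\sigma_i\,h(X_i,X_{K+i})\Big].$$

*Its expectation over a random sample is the Rademacher complexity $\mathfrak R(\mathcal H)$.*

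**Theorem 1 ([1, Theorem 2]).** *Under assumption (2), every sample $S$ of size $N\ge2$ satisfies*

$$\hat{\mathfrak R}_S(\mathcal H)\le\frac{\alpha\beta\eta^2}{\sqrt{\lfloor N/2\rfloor}} \tag{3}$$

*and*

$$\hat{\mathfrak R}_S(\mathcal H)\le\alpha\beta\mu^2\sqrt{\frac{2\log(m^2+n^2)}{\lfloor N/2\rfloor}}. \tag{4}$$

*Hence the same bounds hold for $\mathfrak R(\mathcal H)$.*

Both bounds come from the following comparison with a scalar random walk.

**Lemma 1.** *Let $\eta\ge1$, and let $D_1,\dots,D_K\in\mathbb R^{m\times n}$ satisfy $\|D_i\|_2\le1$ and $\|D_i\|_{\mathsf F}\le\eta$. Put*

$$Z=\sum_{i=1}^K\sigma_i\,D_i\otimes D_i,\qquad s=\sum_{i=1}^K\sigma_i.$$

*Then, for every integer $k\ge0$,*

$$\mathbb E\|Z\|_2^{2k}\le\eta^4\,\mathbb E s^{2k}. \tag{5}$$

The case $k=1$ gives (3). Since the factor $\eta^4$ does not depend on $k$, the inequalities (5) can also be summed against the Taylor coefficients of $\cosh$, which gives (4).

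**Remark 1.** *If $0<\mu\le\eta$, the same proof gives the dimension-free bound*

$$\hat{\mathfrak R}_S(\mathcal H)\le\alpha\beta\mu^2\sqrt{\frac{2\log(2\eta^4/\mu^4)}{\lfloor N/2\rfloor}}. \tag{6}$$

*It also shows that $m^2+n^2$ in (4) can always be replaced by $2\min(m,n)^2$.*

Rademacher bounds for metric learning on vectors were obtained in [10], where duality likewise reduces the problem to the norm of a random matrix. The proof of Theorem 1 in [1] is in a supplement that we have not seen. However, (4) is exactly what the matrix Rademacher series inequality [4, Theorem 4.1.1] gives for the $m^2\times n^2$ matrix $Z$. That inequality involves the matrix variance of a series $\sum_i\sigma_iB_i$, namely the larger of $\|\sum_iB_iB_i^\top\|_2$ and $\|\sum_iB_i^\top B_i\|_2$. So do the results of [3], [5]–[8] and the recent refinements proved with Fock spaces [11]. We do not recover these finer results. Theorem 1 needs only a common bound on the norms of the summands, so no factors have to be reordered, and this is why the proof is short.

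The closest earlier argument is that of [9]. Expanding an even trace power and using the nonnegativity of the moments of random signs goes back to that work and, for scalars, to the classical proof of Khintchine's inequality. The passage from an exponential moment to an expectation is the usual one, as in Massart's finite class lemma [12]. The function $\cosh$ was used for norms of random sums in [13] and [14], and bounds of the type (6) also follow from the intrinsic dimension estimates of [14], which use Lieb's theorem. Our contribution is to reduce all of Theorem 1 to the single comparison (5), which needs no trace inequality beyond Cauchy–Schwarz.

## 3 Conclusion

In this paper, we derived both Rademacher bounds for 2DML, with their original constants, from one comparison with a scalar random walk. The proof uses only basic properties of matrix norms and Kronecker products, the Cauchy–Schwarz and Jensen inequalities, and the series for $\cosh$. It does not use the positivity of $U$ and $V$. It would be interesting to determine how much positivity improves the constant in (6).

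## Supplementary Material

### A. Proof of Lemma 1

For $k=0$ the claim is $1\le\eta^4$, so let $k\ge1$. For $I=(i_1,\dots,i_{2k})\in\{1,\dots,K\}^{2k}$, put

$$\sigma_I=\sigma_{i_1}\cdots\sigma_{i_{2k}},\qquad W_I=D_{i_1}^\top D_{i_2}\cdots D_{i_{2k-1}}^\top D_{i_{2k}}.$$

Write $W_I=D_{i_1}^\top D_{i_2}P$. Here $P$ is the product of the remaining factors (the identity if $k=1$), so $\|P\|_2\le1$. By Cauchy–Schwarz,

$$|\mathrm{Tr}\,W_I|=|\langle D_{i_1},D_{i_2}P\rangle|\le\|D_{i_1}\|_{\mathsf F}\,\|D_{i_2}\|_{\mathsf F}\,\|P\|_2\le\eta^2.$$

The number $\|Z\|_2^{2k}$ is an eigenvalue of the positive semidefinite matrix $(Z^\top Z)^k=\sum_I\sigma_I\,W_I\otimes W_I$, so it is at most the trace of that matrix. Also, $\mathrm{Tr}(W_I\otimes W_I)=(\mathrm{Tr}\,W_I)^2$, and each $\mathbb E\sigma_I$ is $0$ or $1$. Therefore

$$\mathbb E\|Z\|_2^{2k}\le\sum_I(\mathbb E\sigma_I)\,(\mathrm{Tr}\,W_I)^2\le\eta^4\sum_I\mathbb E\sigma_I=\eta^4\,\mathbb Es^{2k}.\qquad\blacksquare$$

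### B. Proof of Theorem 1

Let $D_i=X_i-X_{K+i}$. If all $D_i$ vanish, there is nothing to prove. Otherwise, it suffices to prove the bounds with $\eta=\max_i\|D_i\|_{\mathsf F}$ and $\mu=\max_i\|D_i\|_2$. Both sides of (3) and (4) then scale quadratically with the data, so we may assume $\mu=1$, which gives $\eta\ge1$. Every row and column of $D_i$ now has length at most $1$, so

$$2\eta^4\le2\min(m,n)^2\le m^2+n^2. \tag{7}$$

Take $Z$ and $s$ as in Lemma 1. Since $\mathrm{vec}(DVD^\top)=(D\otimes D)\,\mathrm{vec}(V)$,

$$\hat{\mathfrak R}_S(\mathcal H)=\frac1K\,\mathbb E\sup_{U,V}\;\mathrm{vec}(U)^\top Z\,\mathrm{vec}(V)\le\frac{\alpha\beta}{K}\,\mathbb E\|Z\|_2. \tag{8}$$

By Jensen's inequality and (5) with $k=1$, we have $(\mathbb E\|Z\|_2)^2\le\eta^4\,\mathbb Es^2=\eta^4K$. With (8), this proves (3).

Next, let $t>0$. Multiplying (5) by $t^{2k}/(2k)!$ and summing over $k\ge0$ gives $\mathbb E\cosh(t\|Z\|_2)\le\eta^4\,\mathbb E\cosh(ts)$. By symmetry and independence, $\mathbb E\cosh(ts)=\mathbb Ee^{ts}=(\cosh t)^K$. Also, $\cosh t\le e^{t^2/2}$, because $(2k)!\ge2^kk!$. Jensen's inequality and $e^x\le2\cosh x$ now give

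$$e^{t\,\mathbb E\|Z\|_2}\le2\,\mathbb E\cosh(t\|Z\|_2)\le2\eta^4e^{Kt^2/2}.$$

Taking logarithms and choosing $t=\sqrt{2\log(2\eta^4)/K}$, we obtain

$$\mathbb E\|Z\|_2\le\sqrt{2K\log(2\eta^4)}. \tag{9}$$

With (7) and (8), this proves (4). Averaging over $S$ gives the bounds on $\mathfrak R(\mathcal H)$. $\blacksquare$

For Remark 1, note that (9) uses only the hypotheses of Lemma 1. Applying it to the matrices $D_i/\mu$, with $\eta/\mu$ in place of $\eta$, and using (8) gives (6). The last claim of the remark follows by keeping the middle term of (7).
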